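# Holonomy and Loss of Tracking in Semicontracting Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contracting system tracks a moving equilibrium with an error proportional to its speed. This letter asks whether the same is true of primal-dual dynamics with redundant constraints, which are only semicontracting, when the constraint matrix varies. First, we identify the steady state under infinitely slow periodic variation. It solves a relaxed problem, and it equals the optimizer if and only if a rigid motion of the multiplier set, the holonomy, has a fixed point. Second, for distributed optimization with incidence constraints on a 2-connected graph, where the agents have no common minimizer, we prove that generic periodic weights are tracked if and only if the cycle rank of the graph is even. Directed Laplacian constraints generically fail. Third, we show that arbitrarily small and slow aperiodic variations can make the primal error grow like $\sqrt t$, and that a small leak restores tracking.

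## I. Introduction

*Problem Description and Motivation:* Equilibrium tracking is one of the main reasons to prove that an optimization flow is contracting. Gokhale, Davydov, and Bullo [1] showed that primal-dual flows with redundant constraints are semicontracting, and they applied this result to consensus constraints written with a Laplacian or an incidence matrix.

The kernel of their seminorm depends on the constraint matrix, so it can move when the edge weights of a network change. Suppose that the weights change very slowly and stay positive. The optimizer does not move, and every frozen system converges to it exponentially fast. Do the agents stay close to it?

They need not. The component of the multiplier that the seminorm ignores can gain a fixed increment in each period, however long the period is. At speed $\epsilon$, this component grows to size $1/\epsilon$ and then perturbs the primal variable at order one.

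*Related Work:* Exponential stability of primal-dual flows is proved in [2] for full row rank constraints, and semicontractivity is proved in [1] for arbitrary rank. Contraction-based tracking bounds appear in [3], [4], and [5]. The general bound of [5, Theorem 2] is proportional to the speed of the parameter and assumes contraction in a fixed norm. The distributed result of [4] treats varying costs on a fixed graph. Neither covers a moving kernel. A related flow is studied numerically on switching networks in [6].

Transport along a slowly moving kernel is classical in adiabatic theory [7], and it causes the drift of redundant manipulators under pseudoinverse control [8]. The closest analysis is that of Avron, Fraas, Graf, and Grech [9]. For linear contraction semigroups, they derive parallel transport and its irreversible $O(\epsilon)$ correction over times of order $1/\epsilon$. We study nonlinear flows over an infinite horizon, where these effects accumulate. Our entrainment argument adapts the persistent excitation idea of [10], and our remedy is the leakage used in adaptive control [11].

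*Contributions:* (i) For strongly monotone problems with periodic constraints of constant rank, we determine the steady state up to $O(\epsilon)$ and give a necessary and sufficient condition for tracking. (ii) We compute the holonomy group generated by varying edge weights. This gives a parity law for incidence constraints on every connected graph and a generic bias for directed Laplacians. An explicit example shows that consensus can be lost almost entirely. (iii) For aperiodic weights, we find the exact worst-case order of growth of the primal error and show how to prevent it. To our knowledge, the limit problem, the parity law, and the growth result are new.

Section II collects preliminaries, Section III gives the general result, and Section IV treats networks. The two longer proofs are in the Appendix.

## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|$ for the $L^2(0,1)$ norm, and $[w]$ for the diagonal matrix with diagonal $w$. A dot denotes $d/dt$, and a prime denotes $d/ds$, where $s=\epsilon t$. Integrals without limits are over $s\in[0,1]$. The positive constants $c,C$ may change between lines and never depend on $\epsilon$. We always take $\epsilon\le1$.

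### A. Primal-dual dynamics

We study

$$\dot x=-F(\epsilon t,x)-A(\epsilon t)^\top\lambda,\qquad \tau\dot\lambda=A(\epsilon t)x-b(\epsilon t),\tag{1}$$

with $x\in\mathbb R^n$, $\lambda\in\mathbb R^m$, and fixed $\tau>0$. Replacing $(A,b,\lambda)$ by $(A/\sqrt\tau,b/\sqrt\tau,\sqrt\tau\lambda)$ lets us take $\tau=1$ in all proofs.

**Assumption 1.** The maps $F,A,b$ are $C^1$, and there are positive constants $\mu,\ell,a_{\min},a_{\max}$ such that:

1. $Q=\partial_xF$ satisfies $Q+Q^\top\succeq2\mu I$ and $|Q|\le\ell$;
2. $A(s)$ has constant nonzero rank, the nonzero eigenvalues of $AA^\top$ lie in $[a_{\min},a_{\max}]$, and $b(s)\in\operatorname{img}A(s)$;
3. $A'$, $b$, $b'$, and $F(s,0)$ are bounded, and $\partial_sF$ is bounded when $x$ is bounded.

We call the data *periodic* if, in addition, $F,A,b$ are 1-periodic in $s$ and $A$ is $C^2$.

For $d\in\operatorname{img}A(s)$, let $(\hat x(s,d),\hat\eta(s,d))$ be the solution of

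$$F(s,x)+A^\top\eta=0,\qquad Ax=b+d,\qquad \eta\in\operatorname{img}A.$$

Lemma 2 below shows that it exists, is unique, and is Lipschitz in $d$. Subtracting two such systems gives

$$-(d_1-d_2)^\top(\eta_1-\eta_2)\ge\mu|x_1-x_2|^2\ge\frac{\mu}{a_{\max}}|d_1-d_2|^2.\tag{2}$$

The curve to be tracked is $x^\star(s)=\hat x(s,0)$. Its set of multipliers is

$$\Lambda(s)=\eta^\star(s)+\ker A(s)^\top,\qquad \eta^\star(s)=\hat\eta(s,0).$$

### B. Parallel transport

Let $K(s)$ be the orthogonal projection onto $\ker A(s)^\top$, and let $\Pi=I-K$. The solution of $U'=(K'K-KK')U$, $U(0)=I$, is orthogonal and satisfies $K(s)U(s)=U(s)K(0)$ [7], [9]. Apply $U(s)$ to orthonormal bases of $\operatorname{img}A(0)$ and $\ker A(0)^\top$. This gives orthonormal frames $V(s)$ of $\operatorname{img}A(s)$ and $W(s)$ of $\ker A(s)^\top$ with

$$W'=VG,\qquad V'=-WG^\top,\qquad G=V^\top K'W.$$

The matrix $D=V^\top A$ has full row rank. The functions $D'$, $G$, and $(V^\top b)'$ are bounded, and so is $G'$ for periodic data. In the coordinates $p=V^\top\lambda$ and $\omega=\epsilon W^\top\lambda$, the dynamics (1) become

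$$\epsilon x'=-F(s,x)-D^\top p,\qquad \epsilon p'=Dx-V^\top b-G\omega,\qquad \omega'=\epsilon G^\top p.\tag{3}$$

The next lemma combines the saddle matrix inequality of [1] with the tracking argument of [5].

**Lemma 2 (Tracking without redundancy).** Under Assumption 1, let $z=(x,p)$ solve

$$\epsilon x'=-F(s,x)-D^\top p,\qquad \epsilon p'=Dx-u(s)+\nu(s),$$

where $|u|,|u'|\le R$. For $\nu=0$, the right-hand side has a unique zero $\hat z(s)$, which is uniformly Lipschitz in the value $u(s)$. Moreover, $|\hat z|,|\hat z'|\le C$ and, for small $\epsilon$,

$$\limsup_{s\to\infty}|z-\hat z|\le C\Big(\epsilon+\limsup_{s\to\infty}|\nu|\Big).$$

The constants depend only on $R$ and the bounds in Assumption 1.

*Proof:* Set $\alpha=\frac12\min\{\mu/\ell^2,\mu/a_{\max}\}$, $c_0=\alpha a_{\min}/2$, and

$$\mathcal S=\begin{bmatrix}-Q&-D^\top\\ D&0\end{bmatrix},\qquad P=\begin{bmatrix}I&\alpha D^\top\\ \alpha D&I\end{bmatrix}.$$

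Then $\frac12I\preceq P\preceq\frac32I$, and $\mathcal S^\top P+P\mathcal S\preceq-2c_0P$ by [1, Section III]. Each frozen vector field is therefore uniformly contracting. It has a unique zero, which is bounded and Lipschitz in $u$. Since $\mathcal S^{-1}$ is bounded, the implicit function theorem bounds $\hat z'$.

For small $\epsilon$ we have $\epsilon P'\preceq c_0P$. The distance $\varrho=|P^{1/2}(z-\hat z)|$ then satisfies $\epsilon\varrho'\le-\frac{c_0}{2}\varrho+C(\epsilon|\hat z'|+|\nu|)$ almost everywhere, which gives the claim. ∎

**Definition 3 (Holonomy).** A curve $\lambda(s)\in\Lambda(s)$ is *parallel* if $K\lambda'=0$. For periodic data, the *holonomy* is the map $\lambda(0)\mapsto\lambda(1)$ of $\Lambda(0)$ defined by parallel curves.

The curve $\eta^\star+Wy$ is parallel exactly when $y'=W'^\top\eta^\star$. In the coordinate $y$, the holonomy is thus the rigid motion

$$y\mapsto H(y+h),\qquad H=W(0)^\top W(1),\qquad h=\int W'^\top\eta^\star.\tag{4}$$

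Here $H$ is orthogonal and $W(s+1)=W(s)H$. The holonomy has a fixed point if and only if $h\in\operatorname{img}(I-H)=\ker(I-H)^\perp$.

## III. Steady state under slowly varying redundant constraints

For periodic data, define the finite-dimensional space of periodic curves

$$\mathcal D=\{W'(\cdot)\,y:\ Hy=y\}.$$

Equivalently, $\mathcal D$ consists of the derivatives of the periodic curves $Y$ with $A^\top Y=0$ and $KY'=0$.

Let $\mathcal K_0=\bigcap_s\ker A(s)^\top$. The component of $\lambda$ in $\mathcal K_0$ is constant and does not affect the other variables, so we take $\lambda\perp\mathcal K_0$.

**Theorem 4 (Slow limit of primal-dual dynamics).** For periodic data, there is a unique $\bar d\in\mathcal D$ such that

$$\int d^\top\hat\eta(s,\bar d(s))=0\qquad\text{for all }d\in\mathcal D.\tag{5}$$

Set $\bar x(s)=\hat x(s,\bar d(s))$. There are $c,C,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.

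(i) The period map of (1) on $\mathbb R^n\times\mathcal K_0^\perp$ has Lipschitz constant at most $1-c\epsilon$ in the norm $(|x|^2+\tau|\lambda|^2)^{1/2}$. Hence all trajectories converge to one periodic solution $(x_\epsilon(s),\lambda_\epsilon(s))$.

(ii) For all $s$, $|x_\epsilon(s)-\bar x(s)|\le C\epsilon$ and $|\lambda_\epsilon(s)|\le C/\epsilon$.

(iii) $\bar x=x^\star$ if and only if the holonomy has a fixed point. If it has none, then $|\lambda_\epsilon(s)|\ge c/\epsilon$ for all $s$.

(iv) If $F=\nabla_xf$, then $\bar x$ is the unique continuous solution of

$$\min_{x(\cdot)}\ \int f(s,x(s))\qquad\text{subject to}\qquad Ax-b\in\mathcal D.\tag{6}$$

*Proof:* See Appendix A. ∎

In particular, every trajectory satisfies

$$\limsup_{t\to\infty}|x(t)-x^\star(\epsilon t)|=\max_s|\bar x(s)-x^\star(s)|+O(\epsilon).$$

We say that the flow *tracks* if $\bar x=x^\star$ and that it is *biased* otherwise.

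**Remark 5 (Gains, augmentation, and games).** The curve $\bar x$ does not depend on $\tau$. Adding an augmentation term $\rho A^\top(Ax-b)$, $\rho>0$, to $F$ leaves $\Lambda(s)$ unchanged, so it cannot remove a bias. Since $Q$ need not be symmetric, statements (i)–(iii) also cover Nash seeking with a strongly monotone pseudogradient and shared equality constraints.

## IV. Tracking in distributed optimization dynamics

Consider $N\ge2$ agents with fixed $C^2$ costs $f_i:\mathbb R^q\to\mathbb R$ satisfying $\mu I\preceq\nabla^2f_i\preceq\ell I$. Let $f(x)=\sum_if_i(x_i)$, $F=\nabla f$, and $b=0$. We use the two constraint models of [1], with a vector $w$ of positive edge weights:

$$A=([w]B^\top)\otimes I_q\qquad\text{or}\qquad A=L(w)\otimes I_q.$$

Here $B$ is the incidence matrix of a connected graph, and $L(w)$ is the Laplacian of a strongly connected digraph, with $L\mathbf 1=0$.

In both models $x^\star$ is constant, and each $x_i^\star$ is the minimizer of $\sum_if_i$. We have $\nabla f(x^\star)\ne0$ unless all agents have the same minimizer.

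Write $w=e^\theta$ entrywise. A property is *generic* if it holds on an open dense set of 1-periodic $C^2$ curves $\theta$.

### A. The holonomy group

Call a subspace $Z\subset\mathbb R^m$ *indecomposable* if it is not the sum of two subspaces, possibly zero, supported on complementary nonempty sets of coordinates.

**Lemma 6 (Every rigid motion occurs).** Let $m\ge2$, let $Z\subset\mathbb R^m$ be indecomposable, and let $\varphi\notin Z$. Consider the affine spaces $\Lambda_\theta=[e^{-\theta}](\varphi+Z)$ and any open ball centered at $\theta_0\in\mathbb R^m$. Every orientation-preserving rigid motion of $\Lambda_{\theta_0}$ is the holonomy of a smooth loop in this ball that equals $\theta_0$ near $s=0$ and $s=1$.

*Proof:* See Appendix B. ∎

### B. Incidence and Laplacian constraints

The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs. The *cycle rank* of a block is its number of edges minus its number of vertices plus one. Call a block *loaded* if deleting its edges leaves a connected component on which the gradients $\nabla f_i(x_i^\star)$ have nonzero sum. A 2-connected graph is loaded exactly when $\nabla f(x^\star)\ne0$.

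**Theorem 7 (Parity law for incidence constraints).** If every loaded block has even cycle rank, then the incidence flow generically tracks. If some loaded block has odd cycle rank, then it is generically biased.

*Proof:* The holonomy acts separately on the $q$ coordinates, with the same linear part. We may therefore work with one coordinate at a time, choosing for each loaded block a coordinate in which it is loaded.

Let $B_j$ consist of the columns of $B$ in block $j$, and choose $\varphi$ with $B\varphi=-\nabla f(x^\star)$. Every cycle lies in one block, so $\ker B=\bigoplus_j\ker B_j$. The multiplier set is then the orthogonal product of the spaces $[w_j]^{-1}(\varphi_j+\ker B_j)$. The holonomy acts on each factor separately, and it has a fixed point if and only if it has one on each factor.

We have $\varphi_j\in\ker B_j$ exactly when some element of $\varphi+\ker B$ vanishes on block $j$, that is, when the block is not loaded. In that case the zero multiplier is fixed. For a bridge, the factor is a single point.

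Now take a loaded block of cycle rank $r\ge1$. Any two of its edges lie on a common cycle, and no nonzero circulation is supported on a proper part of a cycle. Hence $\ker B_j$ is indecomposable, and Lemma 6 applies.

Choose $W(0)$ by applying Gram–Schmidt to $[w_j(0)]^{-1}$ times a fixed basis of $\ker B_j$. The block's $H$ and $h$ in (4) are then continuous in the loop $\theta$. They are real analytic along every line in the space of loops, by analytic dependence of linear differential equations on a parameter. Deforming $\theta$ to a constant shows that $\det H=1$. Define

$$\Delta=\begin{cases}\det(I-H),&r\text{ even},\\ \det\big((I-H)(I-H)^\top+hh^\top\big),&r\text{ odd}.\end{cases}$$

By Lemma 6, some loop has $\Delta\ne0$. For even $r$, take $H=-I$. For odd $r$, take $H=\operatorname{diag}(1,-I_{r-1})$ and $h=(1,0,\dots,0)^\top$. Analyticity along the lines through this loop shows that the open set $\{\Delta\ne0\}$ is dense.

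If $r$ is even and $\Delta\ne0$, then $I-H$ is invertible, so there is a fixed point in every coordinate. If $r$ is odd, then $H\in SO(r)$ has the eigenvalue $1$. In this case $\Delta\ne0$ forces $h\notin\operatorname{img}(I-H)$, so there is no fixed point. Intersect these open dense sets over the blocks and apply Theorem 4(iii). ∎

For example, let $\nabla f(x^\star)\ne0$. A ring is generically biased, whereas a ring with one chord generically tracks. The complete graph generically tracks exactly when $N\equiv1$ or $2\pmod4$.

**Theorem 8 (Laplacian constraints).** If $\ker L(w(s))^\top$ is constant, then the Laplacian flow tracks. This includes undirected and weight-balanced networks. If $\nabla f(x^\star)\ne0$ and the directed edge weights are unrestricted, then the flow is generically biased on every strongly connected digraph.

*Proof:* A constant kernel gives $W'=0$ and $\mathcal D=\{0\}$.

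For the second claim, choose a coordinate in which $\nabla f(x^\star)\ne0$. The kernel of $L^\top$ is spanned by a positive unit vector. This vector is $W(s)$, so $H=1$, and the flow is biased exactly when $h\ne0$.

Consider the loops $L=[e^{\vartheta(s)}]L_0$, which rescale the rows of a fixed Laplacian. Their multiplier sets are $[e^{-\vartheta}](\varphi+\ker L_0^\top)$, where $L_0^\top\varphi=-\nabla f(x^\star)\ne0$. The span of a positive vector is indecomposable, so Lemma 6 gives a loop with $h\ne0$. Continuity and analyticity give genericity as before. ∎

### C. An explicit loss of consensus

Let $A_0$ be either $B^\top$ for a consistently oriented ring or the Laplacian of a connected undirected graph. In both cases $\ker A_0=\ker A_0^\top=\operatorname{span}\mathbf 1$. Take $q=1$ and $f(x)=\frac12|x-v|^2$, with $v\ne0$ and $\mathbf 1^\top v=0$, so that $x^\star=0$.

**Proposition 9 (Closed-form bias).** Let $a>0$ and $g$ be smooth 1-periodic functions, with $g$ nonconstant. For small $\delta\ne0$, set $A=[w]A_0$, where

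$$w_i(s)=\frac{1}{a(s)\sqrt{1+\delta(A_0v)_i\,g(s)}}.$$

Then, with $\psi=ag'$,

$$\bar x(s)=\frac{\int\psi}{\int\psi^2}\,\psi(s)\,v.$$

*Proof:* The vector with entries $Y_i=\sqrt{1+\delta(A_0v)_ig}$ spans $\ker A^\top$. Since $|Y|^2=N$, we have $KY'=0$. Also $Y'=\frac\delta2\psi Av$. The feasible curves in (6) are therefore $\gamma\psi(s)v+\beta(s)\mathbf 1$, with $\gamma$ constant. The minimum is attained at $\beta=0$ and $\gamma=\int\psi/\int\psi^2$. ∎

For $a=1+\rho\cos2\pi s$ and $g=\sin2\pi s$, with $0<\rho<1$, this gives

$$\bar x(s)=\frac{4\rho}{4+3\rho^2}(1+\rho\cos2\pi s)\cos(2\pi s)\,v.$$

The bias does not depend on $\delta$. In the Laplacian model, $\delta=0$ gives an undirected network, which tracks, while an arbitrarily small asymmetry produces this full bias as $\epsilon\to0$.

Every smooth periodic $\psi$ that takes both signs can occur: choose $a=e^{\kappa\psi}$, with $\kappa$ such that $\int\psi/a=0$. Now take $|\psi|\le1$ with $\psi=1$ outside a short interval. Then $\bar x$ is arbitrarily close to $v$ for all but an arbitrarily small fraction of the period. During that time, each agent sits near its own minimizer, as if there were no network.

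### D. Aperiodic weights

If the graph is a tree, or if $\ker L^\top$ is constant, then $G=0$ in (3). Lemma 2 then bounds the asymptotic error by $C\sup_t|\dot w|$ for every sufficiently slow signal in a compact set of positive weights. One loaded block with a cycle destroys this bound, whatever its parity.

**Theorem 10 (Unbounded primal error).** Consider the incidence flow with a loaded block that contains a cycle, or the directed Laplacian flow with $\nabla f(x^\star)\ne0$. Fix positive weights $w_0$ and $\delta>0$.

(i) There is a smooth positive signal with $|w(t)-w_0|\le\delta$ and $|\dot w(t)|\le\delta$ for which every trajectory satisfies
$$\limsup_{t\to\infty}\frac{|x(t)-x^\star|}{\sqrt t}>0.$$

(ii) There is a signal with the same bounds and with $\dot w(t)\to0$ for which $x(t)$ is unbounded on every trajectory.

(iii) For every signal, $|x(t)-x^\star|=O(\sqrt t)$.

*Proof:* With $e=x-x^\star$,

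$$\frac{d}{dt}\big(|e|^2+|\lambda|^2\big)=-2e^\top\nabla f(x)\le\frac{|\nabla f(x^\star)|^2}{2\mu},$$

which proves (iii). The Euclidean distance between two trajectories is nonincreasing. For (i) and (ii), it therefore suffices to treat the trajectory starting at the origin.

By Lemma 6, choose a loop within $\delta$ of $w_0$ whose holonomy is a nonzero translation. Decrease $\epsilon_0$ so that $\epsilon_0|w'|\le\delta$. Let $z_\epsilon=(x_\epsilon(0),\lambda_\epsilon(0))$. By Theorem 4, we can fix $c_1,C_1$ such that the period map has Lipschitz constant at most $1-c_1\epsilon$ and

$$|z_\epsilon|\le C_1/\epsilon,\qquad|\lambda_\epsilon(0)|\ge c_1/\epsilon.$$

Choose $\kappa$ with $e^{-c_1\kappa}(c_1+4C_1)\le c_1/2$, and set $\epsilon_j=2^{-j}\epsilon_0$. In stage $j=1,2,\dots$, traverse the loop $\lceil\kappa/\epsilon_j\rceil$ times at speed $\epsilon_j$, and then once at a speed $\sigma_j\in[\epsilon_j,\epsilon_0]$. The signal is smooth because the loop is constant near its endpoints.

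We claim that stage $j$ starts within $(c_1+4C_1)/\epsilon_j$ of $z_{\epsilon_j}$. This holds for $j=1$. If it holds for $j$, then the slow laps end within $c_1/(2\epsilon_j)$ of $z_{\epsilon_j}$. The last lap is nonexpansive and fixes $z_{\sigma_j}$. The next stage thus starts at a distance from $z_{\epsilon_{j+1}}$ of at most

$$\frac{c_1}{2\epsilon_j}+|z_{\epsilon_j}|+2|z_{\sigma_j}|+|z_{\epsilon_{j+1}}|\le\frac{c_1+4C_1}{\epsilon_{j+1}},$$

which proves the claim.

The last lap of stage $j$ therefore starts with $|\lambda|\ge c_1/(2\epsilon_j)$. By inequality (8) of Appendix A, on that lap

$$\max|x|\ge c\,\sigma_j/\epsilon_j-1.$$

Stage $j$ ends at time $O(4^j)$. Taking $\sigma_j=\epsilon_0$ proves (i), and taking $\sigma_j=2^{-j/2}\epsilon_0$ proves (ii). ∎

A leak matched to the speed removes both the bias and the growth. It needs no extra communication.

**Proposition 11 (Tracking with a leak).** Under Assumption 1, without periodicity, replace the dual equation by $\tau\dot\lambda=Ax-b-\epsilon\tau\lambda$. For small $\epsilon$, every trajectory satisfies $\limsup_{t\to\infty}|x(t)-x^\star(\epsilon t)|\le C\epsilon$.

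*Proof:* The right-hand side of the energy inequality (9) in Appendix A gains the term $-\epsilon|\lambda|^2$. Trajectories are thus bounded, and $\bar p=\limsup|p|$ is finite.

In (3), the second equation gains $-\epsilon p$, and the third becomes $\omega'=-\omega+\epsilon G^\top p$. Hence $\limsup|\omega|\le C\epsilon\bar p$. Lemma 2, with $u=V^\top b$ and $\nu=-G\omega-\epsilon p$, gives $\limsup|z-\hat z|\le C\epsilon(1+\bar p)$. In particular $\bar p\le C+C\epsilon(1+\bar p)$, so $\bar p\le C$ for small $\epsilon$. The claim follows. ∎

## V. Conclusion

Semicontractivity of every frozen primal-dual flow does not imply tracking when the kernel of the seminorm moves. For periodic data, the holonomy of the multiplier set is the exact obstruction, and the steady state solves the relaxed problem (6). Undirected Laplacian constraints tolerate slow changes of the weights. Incidence constraints tolerate all such changes, for all costs, only on trees.

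The constants in Theorem 4 depend on the loop, and our estimates deteriorate when an eigenvalue of $H$ approaches $1$. We leave open the transition between tracking and bias in that regime, as well as the behavior under random weights.

## Appendix

### A. Proof of Theorem 4

Equip $\mathcal D$ with the $L^2$ inner product. By (2), the map sending $d$ to the projection of $-\hat\eta(\cdot,d(\cdot))$ onto $\mathcal D$ is strongly monotone. It is also continuous, so it has exactly one zero $\bar d$. This proves (5).

*An observability estimate.* Suppose that on $[0,1]$

$$\epsilon\xi'=-\phi_1-A^\top\zeta,\qquad\epsilon\zeta'=\phi_2,\qquad\zeta\perp\mathcal K_0.$$

Multiplying the first equation by $s(1-s)A$ and integrating by parts gives

$$\Big|\int s(1-s)AA^\top\zeta\Big|\le C(\|\xi\|+\|\phi_1\|).$$

The matrix $\int s(1-s)AA^\top$ is positive definite on $\mathcal K_0^\perp$, and $|\zeta(s)-\zeta(0)|\le\|\phi_2\|/\epsilon$. Therefore

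$$\max_{[0,1]}|\zeta|\le C\big(\|\xi\|+\|\phi_1\|+\|\phi_2\|/\epsilon\big).\tag{7}$$

For a solution of (1), take $\phi_1=F(s,x)$ and $\phi_2=Ax-b$ to obtain

$$\max_{[0,1]}|\lambda|\le C(1+\|x\|)/\epsilon.\tag{8}$$

*Proof of (i).* Let $(\xi,\zeta)$ be the difference of two solutions, and set $E=|\xi|^2+|\zeta|^2$. Strong monotonicity gives $\epsilon E'\le-2\mu|\xi|^2$. Apply (7) with $|\phi_1|\le\ell|\xi|$ and $\phi_2=A\xi$. Since $E$ is nonincreasing,

$$E(1)\le\int E\le\frac{C}{\epsilon^2}\|\xi\|^2\le\frac C\epsilon\big(E(0)-E(1)\big).$$

Thus $E(1)\le E(0)/(1+\epsilon/C)$, and Banach's fixed point theorem gives (i).

*Proof of (ii).* We first bound the periodic solution. With $e=x-x^\star(s)$,

$$\frac\epsilon2\big(|e|^2+|\lambda|^2\big)'=-e^\top F(s,x)-\epsilon e^\top(x^\star)'\le-\mu|e|^2+C|e|.\tag{9}$$

Integrating over a period gives $\|x_\epsilon\|\le C$. By (8), $|\lambda_\epsilon|\le C/\epsilon$, so $|\omega|\le C$ in (3).

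Apply Lemma 2 with $u=V^\top b$ and $\nu=-G\omega$. Since $|p|=|\Pi\lambda_\epsilon|$ is periodic, its limit superior is its maximum, and we obtain $|p|\le C$ for all $s$. By (3), $|\omega'|\le C\epsilon$.

Next we locate $\omega$. Periodicity of $W\omega=\epsilon K\lambda_\epsilon$ gives $\omega(s+1)=H^\top\omega(s)$, so $|(I-H^\top)\omega(0)|\le C\epsilon$. Let $\omega_0$ be the orthogonal projection of $\omega(0)$ onto $\ker(I-H)$. Then

$$|\omega(s)-\omega_0|\le C\epsilon\tag{10}$$

on $[0,1]$. The left-hand side is periodic, so (10) holds for all $s$.

Set $d_\epsilon=W'\omega_0=VG\omega_0\in\mathcal D$. Apply Lemma 2 again, now with $u=V^\top b+G\omega_0$ and $\nu=G(\omega_0-\omega)$. The bounds on $u$ and $u'$ are uniform in $\epsilon$. Using periodicity once more, we obtain, for all $s$,

$$|x_\epsilon-\hat x(s,d_\epsilon)|+|\Pi\lambda_\epsilon-\hat\eta(s,d_\epsilon)|\le C\epsilon.\tag{11}$$

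Finally, we compare $d_\epsilon$ with $\bar d$. If $Y=Wy$ with $Hy=y$, then $Y^\top\lambda_\epsilon$ is periodic and $(Y^\top\lambda_\epsilon)'=Y'^\top\Pi\lambda_\epsilon$. Hence $\int d^\top\Pi\lambda_\epsilon=0$ for every $d\in\mathcal D$. Take $d=d_\epsilon-\bar d$. By (2), (5), and (11),

$$\frac{\mu}{a_{\max}}\|d\|^2\le-\int d^\top\big(\hat\eta(s,d_\epsilon)-\hat\eta(s,\bar d)\big)=\int d^\top\big(\Pi\lambda_\epsilon-\hat\eta(s,d_\epsilon)\big)\le C\epsilon\|d\|.$$

All norms on $\mathcal D$ are equivalent, so $\max|d_\epsilon-\bar d|\le C\epsilon$. Since $\hat x$ is Lipschitz in $d$, (11) gives (ii).

*Proof of (iii).* Since $A\bar x-b=\bar d$, we have $\bar x=x^\star$ exactly when $\bar d=0$. By (4) and (5), this means that $y^\top h=0$ for all $y\in\ker(I-H)$, which is the fixed point condition.

If $\bar d\ne0$, then $W'\omega_0=\bar d+O(\epsilon)$ forces $|\omega_0|\ge c$ for small $\epsilon$. By (10), $\epsilon|\lambda_\epsilon|\ge|\omega|\ge c/2$ after decreasing $\epsilon_0$.

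*Proof of (iv).* If $Ax-b=d\in\mathcal D$, then (5) gives

$$\int F(s,\bar x)^\top(x-\bar x)=-\int\hat\eta(s,\bar d)^\top(d-\bar d)=0.$$

By strong convexity, $\int f(s,x)\ge\int f(s,\bar x)+\frac\mu2\|x-\bar x\|^2$. ∎

### B. Proof of Lemma 6

Let $r=\dim Z$. Parallel transport acts by rigid motions, so it defines a connection on the bundle of the spaces $\Lambda_\theta$, with the group $SE(r)$ of orientation-preserving rigid motions as structure group. We use two classical facts.

- Over a ball, the holonomy group is a connected Lie subgroup of the structure group, and its Lie algebra $\mathfrak g$ contains the curvature values at the base point [12, Chapter II, Theorems 4.2 and 8.1].
- An action of a real semisimple Lie algebra by affine vector fields on a finite-dimensional space has a common zero. This is Whitehead's first lemma [13, Chapter III].

A piecewise smooth loop can be reparametrized to be smooth and constant near its endpoints without changing its holonomy. It therefore suffices to show that $\mathfrak g=\mathfrak{se}(r)$.

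*Curvature.* Here $K$ is the orthogonal projection onto $[e^{-\theta}]Z$. Differentiating $[e^\theta]\lambda\in\varphi+Z$ and using $K\lambda'=0$ gives the transport equation

$$\lambda'=-\Pi[\theta']\lambda.$$

Let $E_i$ be the projection onto coordinate $i$, and let $\partial_i=\partial/\partial\theta_i$. Differentiating $K[e^\theta]u=0$ for $u\in Z^\perp$ gives $(\partial_i\Pi)\Pi=KE_i\Pi$. Hence $\partial_i\Pi=KE_i\Pi+\Pi E_iK$. For $i\ne j$ we have $E_iE_j=0$, so the curvature is

$$R_{ij}=\partial_i(\Pi E_j)-\partial_j(\Pi E_i)+\Pi E_i\Pi E_j-\Pi E_j\Pi E_i=K(E_i\Pi E_j-E_j\Pi E_i).$$

Let $k_i$ be column $i$ of $K$ at $\theta_0$. Then

$$R_{ij}\lambda=\Pi_{ij}(\lambda_jk_i-\lambda_ik_j).\tag{12}$$

Call $i\ne j$ *adjacent* if $\Pi_{ij}=-K_{ij}\ne0$. This adjacency graph is connected, since otherwise $K$ would be block diagonal and $Z$ would decompose. As $m\ge2$, every $k_i$ is nonzero.

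*Rotations.* Write $u\wedge v=uv^\top-vu^\top$. On $\Lambda_{\theta_0}$, the affine field (12) has linear part $\Pi_{ij}\,k_i\wedge k_j$. Let $\mathfrak g_0$ be the algebra of linear parts of $\mathfrak g$.

Order the indices so that each one after the first is adjacent to an earlier one, and let $\mathcal V_j=\operatorname{span}\{k_1,\dots,k_j\}$. We show by induction that $\mathfrak{so}(\mathcal V_j)\subset\mathfrak g_0$. This is trivial for $j=1$.

For the inductive step, take $i<j$ adjacent to $j$, and write $k_j=u+v$ with $u\in\mathcal V_{j-1}$ and $v\perp\mathcal V_{j-1}$. Then $k_i\wedge v=k_i\wedge k_j-k_i\wedge u$ belongs to $\mathfrak g_0$. The commutator of $X\in\mathfrak{so}(\mathcal V_{j-1})$ with this element is $(Xk_i)\wedge v$. The vectors $k_i$ and $Xk_i$ span $\mathcal V_{j-1}$, so $\mathfrak{so}(\mathcal V_j)\subset\mathfrak g_0$. Thus $\mathfrak g_0=\mathfrak{so}(r)$.

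*Translations.* The translations in $\mathfrak g$ form an $\mathfrak{so}(r)$-invariant subspace of $\mathbb R^r$. This subspace is either $\mathbb R^r$, in which case we are done, or zero.

Suppose that it is zero. Then $\mathfrak g\cong\mathfrak{so}(r)$, and $\mathfrak g$ has a common zero $\lambda\in\Lambda_{\theta_0}$. Indeed, for $r=1$ the algebra is trivial. For $r=2$ it is spanned by one field with invertible linear part. For $r\ge3$, Whitehead's lemma applies.

By (12), $\lambda_jk_i=\lambda_ik_j$ for all adjacent $i,j$. Since $\varphi\notin Z$, some $\lambda_i$ is nonzero. By connectedness, all entries of $\lambda$ are nonzero and all the vectors $k_i/\lambda_i$ equal one nonzero vector $u$. Hence $K=u\lambda^\top$, and symmetry of $K$ gives $\lambda\in\operatorname{img}K$. This implies $\varphi\in Z$, a contradiction. ∎

## References

[1] A. Gokhale, A. Davydov, and F. Bullo, "Contractivity of distributed optimization and Nash seeking dynamics," arXiv:2309.05873, 2023.

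[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, 2019.

[3] H. D. Nguyen, T. L. Vu, K. Turitsyn, and J.-J. Slotine, "Contraction and robustness of continuous time primal-dual dynamics," arXiv:1803.05975, 2018.

[4] P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, "Distributed and time-varying primal-dual dynamics via contraction analysis," arXiv:2003.12665, 2020.

[5] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595, 2023.

[6] Y. Liu, C. Lageman, B. D. O. Anderson, and G. Shi, "An Arrow–Hurwicz–Uzawa type flow as least squares solver for network linear equations," arXiv:1701.03908, 2017.

[7] T. Kato, "On the adiabatic theorem of quantum mechanics," *Journal of the Physical Society of Japan*, vol. 5, 1950.

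[8] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 13, 1983.

[9] J. E. Avron, M. Fraas, G. M. Graf, and P. Grech, "Adiabatic theorems for generators of contracting evolutions," *Communications in Mathematical Physics*, vol. 314, pp. 163–191, 2012.

[10] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM Journal on Control and Optimization*, vol. 15, 1977.

[11] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, 1984.

[12] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vol. I. Interscience, 1963.

[13] N. Jacobson, *Lie Algebras*. Interscience, 1962.
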